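# A Short Proof of the Characterization of Maximum Likelihood Orderings of Community Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of the theorem of Čopič, Jackson and Kirman that, for networks with real-valued weights and sizes, weak monotonicity, independence, neutrality (understood as preserving both strict rankings and ties), and scaling characterize the maximum likelihood orderings of community structures. One change of variables replaces their auxiliary theorem and nested case analysis, and shows that independence and neutrality need only be assumed with sizes held fixed.

## 1 Introduction

A rule for detecting communities in a network can be viewed as a ranking of the partitions of its nodes. One natural rule supposes that links form with one probability inside communities and with a smaller probability between them, and ranks partitions by the likelihood that they assign to the data. Čopič, Jackson and Kirman (2005), henceforth CJK, showed that four axioms single out the rules of this kind. This paper gives a simpler proof of their theorem.

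The rules being characterized are familiar. Each ranks partitions by the weight of the links inside communities, less a fixed multiple of the capacity for such links. This is a Potts objective of the form studied by Reichardt and Bornholdt (2006), and with equal capacities it is the constant Potts model of Traag, Van Dooren and Nesterov (2011). Newman (2016) relates objectives of this form to likelihood maximization. Other axioms for community detection have been examined by van Laarhoven and Marchiori (2014), Browet, Hendrickx and Sarlette (2016), and Willson and Warnow (2023).

The idea of the proof is as follows. The data consist of a matrix $g$ of link weights and a matrix $s$ of capacities, or sizes. The axioms allow entries of these matrices to be moved around, but only while $0\le g\le s$, and this constraint is what makes a direct argument awkward. The scaling axiom, however, says that the ranking depends only on the single matrix $u=g-\theta s$, for some constant $\theta$. This matrix turns out to be *unconstrained*. To compare two partitions, we can therefore add all of the relevant entries of $u$, with the appropriate signs, into one entry. Monotonicity then decides the comparison from the sign of that entry.

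The closest earlier work is CJK's own proof, which is the only other one that I know.[^1] They introduce a fifth axiom, internal differences, and prove an auxiliary characterization with it. They then derive the fifth axiom from the original ones by gathering weights and sizes onto two pairs of nodes and treating the possible configurations of the resulting four numbers in cases and subcases. The idea of gathering entries is theirs, as is the linear form of the log-likelihood. Obtaining a sum from invariance conditions is older still; see Milnor (1954) and d'Aspremont and Gevers (1977).

The contribution here is to apply scaling first, so that the constraint disappears before anything is moved. There is then one matrix instead of two, one pair of nodes instead of two, and no fifth axiom. The auxiliary characterization becomes a corollary, and the clauses of independence and neutrality that concern changes in sizes turn out to be redundant. The argument also covers two points that CJK leave implicit: that $\theta<1$, and that every $\theta\in(0,1)$ comes from a pair of probabilities. It uses no outside results.

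Sections 2 and 3 set out the model and the likelihood orderings. Section 4 states the axioms and the theorems, and Section 5 concludes. The proofs are in the appendix.

[^1]: A later version of their paper was published as Čopič, Jackson and Kirman (2009). I have not had access to its text. All statements, numbering, and comparisons here refer to the 2005 draft.

## 2 Definitions

### 2.1 Networks and Sizes

Fix a set of nodes $N=\{1,\dots,n\}$, with $n\ge 2$ so that there is more than one partition to rank. A *pair* $ij$ is an element of $N\times N$.

An *observation* $(g,s)$ consists of two real $n\times n$ matrices, the network $g$ and the sizes $s$, such that $0\le g_{ij}\le s_{ij}$ for every pair.[^2]

[^2]: CJK display only the constraint $g_{ij}\le s_{ij}$, nonnegativity being implicit in their interpretation. The proofs below hold word for word if nonnegativity is dropped.

### 2.2 Community Structures

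A *community structure* is a partition $\pi$ of $N$. Write $In(\pi)$ for the set of pairs whose nodes lie in the same block of $\pi$. Whenever two partitions $\pi$ and $\pi'$ are being compared, let

$$
d_{ij}=\begin{cases}
1 & \text{if } ij\in In(\pi)\setminus In(\pi'),\\
-1 & \text{if } ij\in In(\pi')\setminus In(\pi),\\
0 & \text{otherwise.}
\end{cases}
$$

### 2.3 Orderings over Community Structures

A *community structure ordering* $\succeq$ assigns to each observation a weak order $\succeq_{s,g}$ on the partitions of $N$, with strict part $\succ_{s,g}$ and indifference $\sim_{s,g}$. Subscripts are omitted when the observation is clear.

A change from one observation to another *preserves the comparison* of $\pi$ and $\pi'$ if the same one of $\pi\succ\pi'$, $\pi\sim\pi'$ and $\pi'\succ\pi$ holds before and after it.

## 3 The Maximum Likelihood Method

Fix probabilities $1>p_{in}>p_{out}>0$. The associated *maximum likelihood ordering* ranks partitions by

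$$
L_{s,g}(\pi)=\prod_{ij\in In(\pi)}p_{in}^{\,g_{ij}}(1-p_{in})^{s_{ij}-g_{ij}}\prod_{ij\notin In(\pi)}p_{out}^{\,g_{ij}}(1-p_{out})^{s_{ij}-g_{ij}}.
$$

### 3.1 A Representation with One Parameter

Let

$$
\alpha=\log\frac{p_{in}}{p_{out}}>0,\qquad \beta=\log\frac{1-p_{out}}{1-p_{in}}>0,\qquad \theta=\frac{\beta}{\alpha+\beta}\in(0,1).
$$

Moving a pair $ij$ from the second product to the first adds $\alpha g_{ij}-\beta(s_{ij}-g_{ij})=(\alpha+\beta)(g_{ij}-\theta s_{ij})$ to $\log L$. So $\pi$ is ranked above, level with, or below $\pi'$ according as

$$
t=\sum_{ij}d_{ij}\,(g_{ij}-\theta s_{ij}) \tag{1}
$$

is positive, zero, or negative.

Every $\theta\in(0,1)$ arises in this way. With $\gamma=1/\theta>1$, the probabilities

$$
p_{in}=\frac{2^{\gamma-1}}{2^{\gamma}-1},\qquad p_{out}=\frac{1}{2^{\gamma}-1} \tag{2}
$$

satisfy $1>p_{in}>p_{out}>0$ and give $\alpha=(\gamma-1)\log 2$ and $\beta=\log 2$.

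## 4 Axioms on Community Structure Orderings

The following are CJK's axioms. Each is required for all partitions $\pi$ and $\pi'$. A change is considered only if it leads from an observation to an observation. The amount $x$ may have either sign, since a change by $-x$ reverses a change by $x$.

The first axiom covers extreme data on a single pair.

**Axiom 1** (Weak Monotonicity). *Suppose that $d_{ab}=1$ and that $g$ and $s$ vanish at every pair other than $ab$. Then*

- *$\pi\succ\pi'$ if $g_{ab}=s_{ab}>0$,*
- *$\pi'\succ\pi$ if $g_{ab}=0<s_{ab}$, and*
- *$\pi\sim\pi'$ if $g_{ab}=s_{ab}=0$.*

The second says that pairs on which the two partitions agree are irrelevant.

**Axiom 2** (Independence). *Changing $g$ and $s$ only at pairs with $d_{ij}=0$ preserves the comparison of $\pi$ and $\pi'$.*

The third gives equal weight to the pairs on which they disagree.

**Axiom 3** (Neutrality). *Suppose that $d_{ab}=1$ and $ij\neq ab$. Each of the following changes, made either to $g$ alone or to $s$ alone, preserves the comparison of $\pi$ and $\pi'$:*

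1. *if $d_{ij}=-1$, adding $x$ at both $ab$ and $ij$;*
2. *if $d_{ij}=1$, adding $x$ at $ab$ and subtracting $x$ at $ij$.*

The fourth fixes a rate at which extra size offsets extra links.

**Axiom 4** (Scaling). *There is a $\gamma>0$ such that, for any pair $ij$ and any $x$, adding $x$ to $g_{ij}$ and $\gamma x$ to $s_{ij}$ leaves the weak order unchanged.*

### 4.1 The Characterization Theorems

**Theorem 1.** *A community structure ordering satisfies weak monotonicity, independence, neutrality, and scaling if and only if it is the maximum likelihood ordering for some $1>p_{in}>p_{out}>0$. The equivalence remains true if independence and neutrality are required only for changes in $g$ with $s$ held fixed.*

The first sentence is CJK's Theorem 1. The second comes from the same proof at no extra cost.

Their auxiliary theorem is now a consequence. It uses the following condition, where $D(h,\pi,\pi')=\sum_{ij}d_{ij}h_{ij}$ for a matrix $h$.

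**Axiom 5** (Internal Differences). *Whether $\pi\succeq_{s,g}\pi'$ holds depends on $g$, $s$, $\pi$ and $\pi'$ only through the two numbers $D(g,\pi,\pi')$ and $D(s,\pi,\pi')$.*

**Theorem 2.** *A community structure ordering satisfies weak monotonicity, internal differences, and scaling if and only if it is the maximum likelihood ordering for some $1>p_{in}>p_{out}>0$.*

One point about the wording of neutrality deserves comment. CJK explain the axiom as leaving the ranking of $\pi$ and $\pi'$ unchanged, and their proof uses it in that sense, which is the sense of Axiom 3. Their displayed formulas, however, mention only the statement $\pi\succeq\pi'$. For independence, scaling, and the first part of neutrality this makes no difference, since $\pi$ and $\pi'$ can be interchanged. For the second part of neutrality it does, and the theorem would be false under the one-sided reading.

**Proposition 1.** *Suppose that the second part of neutrality is weakened so that it preserves only the truth value of $\pi\succeq\pi'$. Then for every $n\ge2$ there is a community structure ordering that satisfies the four axioms and is not a maximum likelihood ordering.*

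This proposition only settles how the axiom must be read. It plays no part in the proofs of the theorems.

## 5 Concluding Remarks

First, the proof of Theorem 1 never looks at more than two partitions at a time, and so it does not use transitivity. Any complete pairwise comparisons that satisfy the four axioms are automatically transitive.

Second, the proof does use the fact that weights and sizes are real and can be arbitrarily large, as they are in CJK's model. It does not address the corresponding questions for integer data or bounded sizes, where the matrix $g-\theta s$ is no longer unconstrained.

## 7 Appendix

**Proof of Theorem 1:** A maximum likelihood ordering compares partitions by the sign of $t$ in (1). None of the changes in Axioms 2–4 alters $t$, taking $\gamma=1/\theta$. In the three cases of Axiom 1, $t$ equals $(1-\theta)s_{ab}>0$, $-\theta s_{ab}<0$, and $0$. So the axioms hold.

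Conversely, assume the axioms, with independence and neutrality required only for changes in $g$. Take $\gamma$ from scaling, put $\theta=1/\gamma$, and call $u=g-\theta s$ the *surplus* of $(g,s)$. Fix $\pi\neq\pi'$. Interchanging them if necessary, choose a pair $ab$ with $d_{ab}=1$. Write $[x,y]$ for the observation with $g_{ab}=x$, $s_{ab}=y$, and zeros elsewhere.

*Step 1. The ordering depends only on the surplus.* Two observations with the same surplus differ at each pair by a multiple of $(1,\gamma)$. Turn one into the other a pair at a time. The constraints on observations are imposed pair by pair, so every stage is an observation. By scaling, the weak order never changes.

*Step 2. The surplus is unconstrained.* If $\gamma\le1$, then $[1,1]$ and $[0,1-\gamma]$ are observations with the same surplus. Weak monotonicity gives $\pi\succ\pi'$ at the first but not at the second, contradicting Step 1. So $0<\theta<1$. Hence, for any real matrix $u$ and all sufficiently large $M$, setting

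$$
s_{ij}=M,\qquad g_{ij}=\theta M+u_{ij}\qquad\text{for all } ij
$$

gives an observation with surplus $u$. One $M$ serves for any two matrices, so every change in $u$ can be realized as the same change in $g$ with $s$ fixed. By Step 1, independence and neutrality therefore apply directly to $u$, with no constraint on its entries.

*Step 3. Move the surplus to $ab$.* Let $u$ be the surplus of any observation. For each $ij\ne ab$ in turn, add $d_{ij}u_{ij}$ to the entry at $ab$ and replace the entry at $ij$ by $0$. This preserves the comparison of $\pi$ and $\pi'$, by independence if $d_{ij}=0$ and by neutrality if $d_{ij}=\pm1$. The final matrix has $t=\sum_{ij}d_{ij}u_{ij}$ at $ab$ and zeros elsewhere. It is the surplus of

$$
\Big[\frac{t}{1-\theta},\frac{t}{1-\theta}\Big]\ \text{ if } t>0,\qquad\text{and of}\qquad [0,-\gamma t]\ \text{ if } t\le 0 .
$$

By weak monotonicity, $\pi$ is ranked above, level with, or below $\pi'$ according as $t$ is positive, zero, or negative. This $t$ is the number in (1), so $\succeq$ is the maximum likelihood ordering with the probabilities (2). ▮

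**Proof of Theorem 2:** The number in (1) equals $D(g,\pi,\pi')-\theta D(s,\pi,\pi')$, so maximum likelihood orderings satisfy internal differences. The changes in Axioms 2 and 3 leave both differences unchanged, in whichever order the two partitions are taken, so internal differences implies independence and neutrality. Both directions now follow from Theorem 1. ▮

**Proof of Proposition 1:** Let $\pi_t$ be the partition with one block and $\pi_d$ the partition into singletons. Start from the maximum likelihood ordering with $\theta=1/2$. It ranks $\pi$ by its *score*, the sum of $u_{ij}=g_{ij}-s_{ij}/2$ over the off-diagonal pairs in $In(\pi)$.

Call an observation *exceptional* if $u_{12}=1-n(n-1)$ and $u_{ij}=1$ at every other off-diagonal pair. Such observations exist by the construction in Step 2. At an exceptional observation, a partition with $m$ off-diagonal pairs in $In(\pi)$ scores $m$ if it separates nodes 1 and 2, and $m-n(n-1)$ otherwise. So $\pi_t$ and $\pi_d$ score zero, and no other partition does. Break this tie in favor of $\pi_t$ at every exceptional observation, and change nothing else. Splitting an indifference class leaves a weak order, and the only weak preference whose truth value has changed is $\pi_d\succeq\pi_t$ at exceptional observations.

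It is thus enough to check the axioms for these two partitions.

- Weak monotonicity does not concern exceptional observations, since they are nonzero at both $12$ and $21$.
- Independence permits only changes on the diagonal, and scaling with $\gamma=2$ leaves $u$ fixed. Neither affects whether an observation is exceptional.
- The first part of neutrality is vacuous, since the $d_{ij}$ do not take both signs. The weakened second part requires $\pi=\pi_t$, and so concerns only the unchanged statement $\pi_t\succeq\pi_d$.

Finally, the new ordering has $\pi_t\sim\pi_d$ when $g_{12}=1$, $s_{12}=2$, and all other entries vanish. By (1), the only maximum likelihood ordering with this tie is the one with $\theta=1/2$, from which the new ordering differs. ▮
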